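# A Prior on Attacks Makes Bayes' Rule Robust in Every Countable Model, with Near-Optimal Constants

Claude

*Autonomous unpublished manuscript*

## Abstract

Bayesian aggregation in Federated Learning treats the honesty of each client as a latent variable. Ordinary posteriors, however, are sensitive to contamination, and general robustness guarantees have been obtained by replacing the likelihood with another score. We show that changing the prior is enough. For every countable model $\{P_\theta\}$ of honest updates, with weights $\pi(\theta)$, we construct a prior on attacks. Suppose that $K$ clients draw independent updates with average law $\bar P$, and that an omniscient adversary replaces an unknown fraction $\varepsilon$ of them. With high probability, the ordinary posterior concentrates on honest laws whose total variation distance from $\bar P$ is at most
$$
(2+o(1))\,\varepsilon+\inf_\theta\Big\{(3+o(1))\,\|\bar P-P_\theta\|+\widetilde O\Big(\sqrt{\ln(e/\pi(\theta))/K}\Big)\Big\}.
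$$
Here $o(1)=O(1/\ln K)$, and $\widetilde O$ hides powers of $\ln K$. No estimator with values in the model can improve the constants 2 and 3 in general. For finite models, a variant also reproduces the standard posterior on clean i.i.d. data from the model. The result is statistical: we give no efficient algorithm for the posterior.

## 1 Introduction

In Federated Learning (FL), a server combines updates $w_1,\dots,w_K$ that clients compute on private data (McMahan et al., 2017). Some clients may be malicious. Robust aggregation rules limit their influence (Blanchard et al., 2017; Allouah et al., 2023), but many such rules must be told how many attackers to expect.

Karakulev et al. (2025) propose a Bayesian alternative. They attach an honesty indicator to each client and marginalize these indicators variationally, so that the data determine the attack rate. Their robustness proof concerns a combinatorial rule with a known number of attackers, and does not cover the marginalized rule. They also report that their objective becomes inconsistent in high dimension when a multivariate Gaussian likelihood is used. This raises a basic question. *Can exact marginalization over who is honest be as robust as the best frequentist methods, in high dimension and with an unknown attack rate?*

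The literature suggests that it cannot. A misspecified posterior concentrates near a Kullback–Leibler projection (Kleijn & van der Vaart, 2006), and very little contamination can move it far away (Baraud & Birgé, 2020). Classical Bayesian outlier theory treats a specified outlier law or observations that tend to infinity (Box & Tiao, 1968; Dawid, 1973). Robust functionals of a nonparametric posterior rely on estimating the density of the observed data (Wu & Hooker, 2018).

Most recent work therefore changes the updating rule (Bissiri et al., 2016; Miller & Dunson, 2019; Baraud & Birgé, 2020; Khribch & Alquier, 2026; Fujisawa et al., 2026). Closest to our work is Baraud (2024), who proves a total variation oracle inequality for a pseudo-posterior built from robust tests. On the frequentist side, the benchmarks are minimum distance and testing estimators (Yatracos, 1985; Chen et al., 2016) and optimal hypothesis selection (Bousquet et al., 2019; 2021).

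We answer the question positively for countable models and total variation loss, up to logarithmic factors in the sampling error. We construct one prior, independent of the attack rate, and apply Bayes' rule to an i.i.d. likelihood without tempering. The only assumption on the honest updates is independence. To our knowledge, this is the first finite-sample guarantee for an ordinary posterior in an arbitrary countable model that is linear in both adaptive contamination and total variation misspecification.

## 2 Method

In this section, we specify the threat model, construct the prior, and state the main theorem.

**Robust aggregation.** We consider one round with $K\ge20$ clients. The honest updates $X_1,\dots,X_K$ are independent elements of a measurable space. Their laws may differ, and $\bar P$ denotes the average of these laws. The adversary sees all updates and replaces any of them. The server receives $w=(w_1,\dots,w_K)$ and does not know
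$$
\varepsilon=|\{k:w_k\ne X_k\}|/K .
$$
A fixed set of malicious clients is a special case: assign them fictitious draws from the average honest law.

The server has a countable model $\{P_\theta\}_{\theta\in\Theta}$ and positive weights $\pi(\theta)$ that sum to one. We assume that some weight is at least $e^{-K}$, since our bound is vacuous otherwise. We write $\|P-Q\|=\sup_E|P(E)-Q(E)|$. Densities are taken with respect to $\nu=\sum_\theta\pi(\theta)P_\theta$, in versions with $0\le p_\theta\le1/\pi(\theta)$ everywhere. Put
$$
L=\ln K,\qquad D_\theta=\lceil\ln(1/\pi(\theta))+4L\rceil .
$$

**Bayesian model of an attack.** Any density $f$, with law $F$, describes an attack on the model. Fix $\theta=\theta(F)$ that minimizes $\|F-P_\theta\|$ up to $1/K$, and let $\eta=\|F-P_\theta\|$. Each client independently draws an update $x$ from $P_\theta$. It remains benign ($b_k=1$) with probability $\min\{1,f(x)/p_\theta(x)\}$. Otherwise it submits a draw from the density $(f-p_\theta)_+/\eta$.

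Thus $P_\theta$ is the honest law and $\eta$ is the attack rate. Marginalizing the indicators $b_k$ gives the likelihood $\prod_kf(w_k)$. It remains to choose a prior on $f$.

**Prior on attacks.** Let $\Gamma=\{e^{i/K}:i\in\mathbb Z,\ |i|\le2K\}$. A *letter* is a triple $a=(\theta,\alpha,\beta)$ with $\alpha\le\beta$ in $\Gamma$. It acts on nonnegative functions by
$$
T_ag=\max\big\{g/\beta,\ \min(p_\theta,\,g/\alpha),\ p_\theta/K\big\}.\tag{1}
$$
Apart from the last term, this is the censoring of a likelihood ratio that produces the least favorable distributions of Huber (1965). It replaces $g$ by $p_\theta$ wherever $\alpha\le g/p_\theta\le\beta$.

A *word* is a nonempty sequence of letters $\sigma=a_1\cdots a_q$, with parameters $\theta_1,\dots,\theta_q$. Define
$$
g_\sigma=T_{a_q}\cdots T_{a_2}p_{\theta_1},\qquad Z_\sigma=\int g_\sigma\,d\nu,\qquad f_\sigma=g_\sigma/Z_\sigma,\qquad|\sigma|=\sum_iD_{\theta_i}.
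$$
The word is *admissible* if $1/2\le Z_\sigma\le2$ and $f_\sigma\le e^{2K}$ everywhere.

Let $\operatorname{dis}(g,g')=\int_{g\ne g'}\max(g,g')\,d\nu$. The *memory* of $\sigma$ beyond cost $j=0,1,\dots$ is
$$
m_j(\sigma)=\min\Big(\{1\}\cup\big\{\operatorname{dis}(g_\sigma,g_{\sigma'})/Z_\sigma:\ \sigma'\text{ a suffix of }\sigma,\ |\sigma'|\le j\big\}\Big).
$$
It measures the mass on which the older letters still matter. It is nonincreasing in $j$ and vanishes for $j\ge|\sigma|$.

A *stack* is a sequence $s=(\sigma_1,\dots,\sigma_J)$ of admissible words with $1\le J\le K^3$. Its cost is $|s|=\sum_i|\sigma_i|$, and its law $F_s$ has density
$$
f_s=(1-c)\sum_{i=1}^Jc^{\,i-1}f_{\sigma_i}+c^J,\qquad c=K^{-5}.\tag{2}
$$
Given an accuracy parameter $\gamma\in(0,1]$, set $A=(L/\gamma)^2$ and $A'=(L/\gamma)^3$. The prior is
$$
\Pi(s)\propto\exp\Big(-\sum_{i=1}^J\Big(2+A'\ln\frac{K^3}{i}\Big)|\sigma_i|-A\sum_{j\ge0}\ln\big(1+Km_j(\sigma_1)\big)\Big).\tag{3}
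$$
It is proper (Appendix A.1). The server uses the ordinary posterior $\Pi(s\mid w)\propto\Pi(s)\prod_kf_s(w_k)$.

**Theorem 2.1.** *There is a universal constant $C$ with the following property. Let $0<\gamma\le1/C$ and $x\ge0$, and put*
$$
\Delta_\theta=\|\bar P-P_\theta\|,\qquad\delta_\theta=\sqrt{\frac{\gamma^{-3}L^4D_\theta+x}{K}} .
$$
*With probability at least $1-e^{-x}$ over the independent honest updates, the following holds for all attacks $w$ simultaneously. The posterior gives mass at least $1-e^{-x}$ to the stacks that satisfy*
$$
\|F_s-P_\theta\|\le(1+C\gamma)(\varepsilon+\Delta_\theta)+C\delta_\theta\qquad\text{for every }\theta\in\Theta.\tag{4}
$$

One can compare (4) with Bousquet et al. (2019; 2021), from whom we take the aim of controlling the distances to all candidates at once. The proof is given in Appendix A. Below, $C$ denotes a universal constant that may change between occurrences.

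**Role of the construction.** The following is intuition for the proof. Appending a letter pulls the top word toward a candidate $P_\theta$, and censoring limits the likelihood lost at each malicious update. If $F_s$ is too far from the honest law, this operation raises its posterior weight, so $s$ cannot be typical under the posterior.

The difficulty is that the adversary can make the posterior favor long words. Such words can also overfit the honest updates, which breaks the comparison. The prior prevents this in two ways.

- The memory term charges a word when its old letters affect a large mass. This supplies the bounds needed for a chaining argument (Dudley, 1967).
- The depth term makes a word cheaper when it is moved down the stack. A complex word therefore stays near the top only if many updates support it. This also keeps the memory term from biasing the leading constant in (4).

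Prior weights based on description length go back at least to Barron & Cover (1991).

**Computational complexity.** The unnormalized weight of a given stack requires a number of integrals linear in its number of letters. We do not know how to sample the posterior efficiently.

## 3 Results

We now derive the consequences of Theorem 2.1 for aggregation.

### 3.1 Unknown Attack Rate and Misspecified Models

**Corollary 3.1.** *Let a stack $s$ satisfy (4), and let $\hat\theta$ and $\eta$ be its honest parameter and attack rate. For every $\theta\in\Theta$,*
$$
\begin{aligned}
\eta&\le(1+C\gamma)(\varepsilon+\Delta_\theta)+C\delta_\theta,\\
\|F_s-\bar P\|&\le(1+C\gamma)\,\varepsilon+(2+C\gamma)\,\Delta_\theta+C\delta_\theta,\\
\|P_{\hat\theta}-\bar P\|&\le(2+C\gamma)\,\varepsilon+(3+C\gamma)\,\Delta_\theta+C\delta_\theta .
\end{aligned}
$$

*Proof.* By definition, $\eta\le\|F_s-P_\theta\|+1/K$. The triangle inequality gives $\|F_s-\bar P\|\le\|F_s-P_\theta\|+\Delta_\theta$ and $\|P_{\hat\theta}-\bar P\|\le\eta+\|F_s-\bar P\|$. ∎

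Taking $\gamma=1/L$ and $x=L$ gives the bound in the abstract for large $K$. If $\bar P$ lies in the model, the first inequality says that the posterior asymptotically does not overestimate the attack rate. The third remains nontrivial, as $K\to\infty$, for every $\varepsilon<1/2$.

The four leading constants in the last two inequalities cannot be improved in general. For the coefficients of $\varepsilon$, take the two laws $\operatorname{Bernoulli}(1/2\pm\varepsilon')$ with $\varepsilon'<\varepsilon<1/2$. With probability tending to one, the adversary can turn a sample from either law into a fair sample. Any estimate is at distance at least $\varepsilon'$ from one of the two laws, and an estimate within the model is at distance $2\varepsilon'$ from one of them.

For the coefficients of $\Delta_\theta$, consider guarantees whose sample size does not depend on the sample space. A factor 2 is then necessary for arbitrary estimators (Chan et al., 2014), and a factor 3 for estimators with values in the model (Bousquet et al., 2019).

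Dynamic attacks are covered as well. If the honest updates in each of $T$ rounds are independent given the past, apply the theorem conditionally with $x+\ln T$ in place of $x$. The bound in each round then involves only that round's attack rate.

### 3.2 Rounds without an Attack

A robust rule should lose little when all clients are honest. Let $\Theta$ be finite and $D=\max_\theta D_\theta$. Let $\Pi_0$ be the prior under which $\theta\sim\pi$ and there is no attack, so that $f=p_\theta$. Put $\widetilde\Pi=(1-e^{-D})\Pi_0+e^{-D}\Pi$.

**Proposition 3.2.** *(i) Theorem 2.1 holds for the posterior of $F$ under $\widetilde\Pi$, with $D$ in place of $D_\theta$ and a larger $C$.*

*(ii) Suppose that $w_1,\dots,w_K$ are i.i.d. from a member of the model. With probability at least $1-1/K$, the posterior under $\widetilde\Pi$ is within $1/K$, in total variation, of the standard posterior under $\Pi_0$.*

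On such data, the logarithmic factors in Theorem 2.1 therefore cause no loss. The proof is in Appendix A.5.

### 3.3 Gaussian Updates and Continuous Priors

We return to the likelihood discussed by Karakulev et al. (2025), in which each model weight has its own scale.

**Corollary 3.3.** *Let the honest updates be i.i.d. $\mathcal N(\mu,\Sigma)$ in $\mathbb R^d$, with $\Sigma$ diagonal and unknown. Assume $|\mu_i|\le R$ and $R^{-2}\le\Sigma_{ii}\le R^2$ for a known $R\ge2$. For $0<\gamma\le1/C$, put*
$$
t=(2+C\gamma)\,\varepsilon+C\gamma^{-3/2}L^2\sqrt{d\ln(dRK)/K}.
$$
*There is a prior, depending only on $d,R,K,\gamma$, with the following property. With probability at least $1-1/K$, for every attack with $t\le1/4$, the honest mean $\hat\mu$ satisfies $\|\Sigma^{-1/2}(\hat\mu-\mu)\|_2\le3t$ with posterior probability at least $1-1/K$.*

*Proof.* Discretize the means and log standard deviations with step $1/(dRK)$, and let $\pi$ be uniform. Then $D_\theta\le Cd\ln(dRK)$. Summing over coordinates shows that some grid point has $\Delta_\theta\le C/K$. Corollary 3.1 with $x=L$ gives $\|P_{\hat\theta}-\bar P\|\le t$.

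Every half-space whose boundary contains $\hat\mu$ has probability $1/2$ under $P_{\hat\theta}$. Maximizing its probability under $\bar P$ gives $\Phi(\|\Sigma^{-1/2}(\hat\mu-\mu)\|_2)\le1/2+t$, where $\Phi$ is the standard normal distribution function. Finally, $\Phi^{-1}(1/2+t)\le3t$ for $t\le1/4$. ∎

No function of the dimension multiplies $\varepsilon$. For fixed $\gamma$, the bound matches the minimax order $\varepsilon+\sqrt{d/K}$ (Chen et al., 2018) up to logarithms in the second term.

The theorem also applies to an arbitrary prior on an uncountable model, after random discretization. Independently of the data, draw $\theta_1,\theta_2,\dots$ from that prior, and give the $i$-th draw weight $1/(i(i+1))$. Suppose the prior gives mass at least $e^{-H}$ to $\{\theta:\Delta_\theta\le\Delta\}$. With probability at least $1-e^{-K}$, one of the first $\lceil Ke^H\rceil$ draws lies in this set. Corollary 3.1 then applies with $\Delta_\theta\le\Delta$ and $D_\theta\le C(H+L)$. No entropy or Kullback–Leibler condition is needed.

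### 3.4 Limitations

The bound is informative only when $K$ exceeds $D_\theta$ by a polylogarithmic factor. It therefore does not cover deep models trained with few clients. The prior depends on $K$, and it lets the chance of corruption depend on a client's honest update, which Huber's mixture model does not. We make no claim about the variational algorithm of Karakulev et al. (2025).

As a point estimation bound, our result does not improve on Yatracos (1985) or Bousquet et al. (2021). The pseudo-posterior of Baraud (2024) also avoids our logarithmic factors. We do not know whether some logarithmic loss is unavoidable for an ordinary posterior.

## 4 Conclusion

We constructed a prior on attacks under which exact marginalization over client honesty is robust to an omniscient adversary. For independent updates and any countable model, the posterior adapts to the attack rate and to misspecification. Its leading constants can be made arbitrarily close to the best ones available for general models, at a polylogarithmic cost in the sampling term. Finding a prior with these guarantees and an efficient sampler remains open, even for Gaussian updates.

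## References

- Allouah, Y., Farhadkhani, S., Guerraoui, R., Gupta, N., Pinot, R., and Stephan, J. Fixing by mixing: A recipe for optimal Byzantine ML under heterogeneity. *AISTATS*, 2023.
- Baraud, Y. From robust tests to Bayes-like posterior distributions. *Probab. Theory Related Fields*, 2024. arXiv:2107.12011.
- Baraud, Y. and Birgé, L. Robust Bayes-like estimation: Rho-Bayes estimation. *Ann. Statist.*, 2020.
- Barron, A. and Cover, T. Minimum complexity density estimation. *IEEE Trans. Inform. Theory*, 1991.
- Bissiri, P., Holmes, C., and Walker, S. A general framework for updating belief distributions. *JRSS B*, 2016.
- Blanchard, P., El Mhamdi, E. M., Guerraoui, R., and Stainer, J. Machine learning with adversaries: Byzantine tolerant gradient descent. *NeurIPS*, 2017.
- Bousquet, O., Kane, D., and Moran, S. The optimal approximation factor in density estimation. *COLT*, 2019.
- Bousquet, O., Braverman, M., Efremenko, K., Kol, G., and Moran, S. Statistically near-optimal hypothesis selection. arXiv:2108.07880, 2021.
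- Box, G. and Tiao, G. A Bayesian approach to some outlier problems. *Biometrika*, 1968.
- Chan, S.-O., Diakonikolas, I., Servedio, R., and Sun, X. Near-optimal density estimation in near-linear time using variable-width histograms. *NeurIPS*, 2014.
- Chen, M., Gao, C., and Ren, Z. A general decision theory for Huber's ε-contamination model. *Electron. J. Stat.*, 2016.
- Chen, M., Gao, C., and Ren, Z. Robust covariance and scatter matrix estimation under Huber's contamination model. *Ann. Statist.*, 2018.
- Dawid, A. P. Posterior expectations for large observations. *Biometrika*, 1973.
- Dudley, R. The sizes of compact subsets of Hilbert space and continuity of Gaussian processes. *J. Funct. Anal.*, 1967.
- Fujisawa, M., Adachi, M., and Matsubara, T. Generalised robust Bayes for joint inference of model and contamination. arXiv:2607.25665, 2026.
- Huber, P. A robust version of the probability ratio test. *Ann. Math. Statist.*, 1965.
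- Karakulev, A., Zafar, U., Toor, S., and Singh, P. Bayesian robust aggregation for federated learning. arXiv:2505.02490, 2025.
- Khribch, E. M. and Alquier, P. Robust Bayesian inference via variational approximations of generalized rho-posteriors. arXiv:2601.07325, 2026.
- Kleijn, B. and van der Vaart, A. Misspecification in infinite-dimensional Bayesian statistics. *Ann. Statist.*, 2006.
- McMahan, B., Moore, E., Ramage, D., Hampson, S., and Agüera y Arcas, B. Communication-efficient learning of deep networks from decentralized data. *AISTATS*, 2017.
- Miller, J. and Dunson, D. Robust Bayesian inference via coarsening. *JASA*, 2019.
- Wu, Y. and Hooker, G. Asymptotic properties for methods combining minimum Hellinger distance estimates and Bayesian nonparametric density estimates. arXiv:1810.08219, 2018.
- Yatracos, Y. Rates of convergence of minimum distance estimators and Kolmogorov's entropy. *Ann. Statist.*, 1985.

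## A Formal Analysis

We first prove (4) for one parameter $\theta^\circ$. Write $P^\circ,p^\circ,D^\circ,\Delta,\delta$ for the associated quantities. The claim is trivial if $\delta>1/4$, so assume $\delta\le1/4$. Since
$$
K\delta^2\ge\gamma^{-3}L^4D^\circ\ge4L^5,
$$
we have $K>10^4$, $1/K\le\delta^2$, and $p^\circ\le e^K$.

We write $Ph=\int h\,dP$ and $\operatorname{clip}(z,u,v)=\min\{v,\max\{u,z\}\}$. The symbol $\lesssim$ hides universal constants.

### A.1 Stable Stacks

There are at most $K^3$ pairs of thresholds, so $\sum_ae^{-|a|}\le1/K$. Summing geometric series gives
$$
\sum_\sigma e^{-|\sigma|}\le\tfrac12,\qquad\sum_se^{-|s|}\le1.\tag{5}
$$
In particular, the weights on the right of (3) sum to at most one. Let $W(s)$ be that weight multiplied by $\prod_kf_s(w_k)$.

We use two kinds of moves.

- The *push* puts the one-letter word $a^\circ=(\theta^\circ,1,1)$ on top of the stack.
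- An *edit* appends a letter $(\theta^\circ,\alpha,\beta)$ to the top word.

In either case, the charge in (3) for the new letter, together with the memory terms of index $j<D^\circ$, is at most
$$
(2+3LA')D^\circ+AD^\circ\ln(1+K)\le7\gamma^{-3}L^4D^\circ\le7K\delta^2.\tag{6}
$$
Call $s$ *stable* if $|s|\le4K^2$ and $W(s')\le e^{2K\delta^2}W(s)$ for every stack $s'$ obtained from $s$ by one move.

**Lemma A.1.** *For every $w$, the unstable stacks have posterior mass at most $e^{-K\delta^2}$.*

*Proof.* There are at most $K^3+1$ moves, and each is injective. The stacks on which a given move violates the inequality therefore have total weight at most $e^{-2K\delta^2}\sum_sW(s)$.

Admissibility gives $W(s)\le e^{2K^2-2|s|}$. By (5), the stacks with $|s|>4K^2$ have total weight at most $e^{-2K^2}$. On the other hand, the stack $(a^\circ)$ has weight at least $e^{-7K\delta^2}c^K\ge e^{-K^2}$. The unstable mass is thus at most $(K^3+1)e^{-2K\delta^2}+e^{-K^2}\le e^{-K\delta^2}$. ∎

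### A.2 A Concentration Event

A maximal coupling gives a Markov kernel that maps $\bar P$ to $P^\circ$ and changes a draw from $\bar P$ with probability $\Delta$. Apply it independently to each $X_k$. The resulting variables $Y_k$ are independent with average law $P^\circ$, and $p^\circ(Y_k)>0$ almost surely. Let $P_K$ be their empirical measure.

For $\ell\in\Gamma$ and $g\ge0$, define the ramp function
$$
\chi_\ell(g)=K\ln\operatorname{clip}\big(g/(\ell p^\circ),\,1,\,e^{1/K}\big)\in[0,1],
$$
with value zero where $p^\circ=0$. Let $\mathcal G_j=\{0\}\cup\{g_\sigma:|\sigma|\le j\}$, where the words need not be admissible. By (5), $|\mathcal G_j|\le e^j$ for $j\ge1$. Put $j_0=\lceil K\delta^2\rceil$.

**Lemma A.2.** *With probability at least $1-4e^{-K\delta^2}$, the following statements hold.*

*(a) At most $K(\Delta+\delta)$ indices have $Y_k\ne X_k$.*

*(b) At most $K\delta^2$ indices have $p^\circ(Y_k)<K^{-2}$.*

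*(c) For every admissible word $\sigma$ and every $2\le i\le K^3$,*
$$
\big|\{k:f_\sigma(Y_k)>K^{2(i-1)}p^\circ(Y_k)\}\big|\le\frac{|\sigma|+2K\delta^2}{(i-1)L}.
$$

*(d) For every $j\in\{j_0,2j_0,4j_0,\dots\}$, all $g,g'\in\mathcal G_j$ and all $\ell\in\Gamma$, the function $\psi=\chi_\ell(g)-\chi_\ell(g')$ satisfies*
$$
(P_K-P^\circ)\psi\lesssim\sqrt{jP^\circ(\psi\ne0)/K}+j/K .
$$

*Proof.* We show that each statement fails with probability at most $e^{-K\delta^2}$. For (a), this is Hoeffding's inequality.

If independent events have probabilities summing to at most $q\le1$, then more than $z$ of them occur with probability at most $q^z$. This follows by a union bound over subsets of size $\lfloor z\rfloor+1$. In (b), we can take $q=1/K$. In (c), Markov's inequality allows $q=K^{-(i-1)}$, since $K\cdot K^{-2(i-1)}\le K^{-(i-1)}$. A given pair $(\sigma,i)$ then fails with probability at most $e^{-|\sigma|-2K\delta^2}$, and we sum using (5).

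In (d), we have $|\psi|\le1$ and $\sum_k\operatorname{Var}\psi(Y_k)\le KP^\circ(\psi\ne0)$. Bernstein's inequality gives the bound with failure probability $e^{-5j}$. There are at most $e^{3j}$ choices of $(g,g',\ell)$, and the sum of $e^{-2j}$ over the stated values of $j$ is at most $e^{-j_0}$. ∎

This event does not depend on the attack. From now on, assume that it holds, and fix any attack $w$ and any stable stack $s=(\sigma_1,\dots,\sigma_J)$. The argument is deterministic until the final union bound.

Write $\sigma=\sigma_1$, $g=g_\sigma$, $Z=Z_\sigma$, $f=f_\sigma$ and $m_j=m_j(\sigma)$. Let $F$ be the law with density $f$. Put $\rho=f/p^\circ$, with $\rho=\infty$ where $p^\circ=0$.

The set $\Lambda=(\Gamma/Z)\cap[e^{-1/2},e^{1/2}]$ is a geometric grid of ratio $e^{1/K}$ that spans this interval. Define
$$
\omega=\max\Big\{0,\ \max_{\ell\in\Lambda}(P_K-P^\circ)\chi_{Z\ell}(g)\Big\}.
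$$
Summing consecutive ramps gives
$$
(P_K-P^\circ)\ln\operatorname{clip}(\rho,u,v)\le\omega\ln(v/u)\qquad\text{for }u\le v\text{ in }\Lambda.\tag{7}
$$

Call an index $k$ *good* if $w_k=Y_k$, $p^\circ(Y_k)\ge K^{-2}$, and $f_{\sigma_i}(Y_k)\le K^{2(i-1)}p^\circ(Y_k)$ for all $2\le i\le J$. By (2), at the update of a good index,
$$
f_s\le(1-c)f+3K^{-3}p^\circ\le(1-c)f+K^{-2}p^\circ.\tag{8}
$$
Let $\zeta$ be the fraction of indices that are not good, and put
$$
\tau=\zeta+\omega,\qquad t_0=\|F-P^\circ\|,\qquad t=t_0+\tau+\delta .
$$

### A.3 Consequences of Stability

The push bounds the cost of the stack and the number of indices that are not good.

**Lemma A.3.** *We have $A|\sigma|\lesssim\gamma Kt$ and $\zeta\le\varepsilon+\Delta+C(\delta+\gamma t)$.*

*Proof.* Let $S=\sum_i|\sigma_i|/i$. Since $J\le4K^2<K^3$, the push produces a stack $s'$, with density $f_{s'}=(1-c)p^\circ+cf_s$. Every old word moves down one position, and the old memory charge disappears. By (6) and $\ln(1+1/i)\ge1/(2i)$, the log prior increases by at least $A'S/2-7K\delta^2$.

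We now bound the loss of likelihood. Everywhere, $\ln(f_s/f_{s'})\le5L$. Let $u$ be the smallest element of $\Lambda$ that is at least 1, and let $v$ be the largest element, so that $\ln v\ge1/3$. At a good index, (8) gives $f_s/f_{s'}\le\rho+2K^{-2}$. Considering the cases $\rho\ge v$ and $\rho<v$, we obtain at such an index
$$
\ln(f_s/f_{s'})\le15L\ln\operatorname{clip}(\rho,u,v)+2K^{-2}.
$$
The clipped logarithm is nonnegative. By (7), its mean under $P_K$ is at most
$$
1/K+P^\circ(\rho-1)_++\omega\le t .
$$
The total loss of log-likelihood is therefore at most $5LK\zeta+15LKt+2/K\lesssim LKt$.

Stability now gives $A'S\lesssim LKt$. Since $A'=AL/\gamma$, we have $AS\lesssim\gamma Kt$. This proves the first claim, because $|\sigma|\le S$. Finally, Lemma A.2(a)–(c) gives
$$
\zeta\le\varepsilon+\Delta+\delta+\delta^2+\sum_{i=2}^J\frac{|\sigma_i|+2K\delta^2}{K(i-1)L}\le\varepsilon+\Delta+C\delta+\frac{2S}{KL},
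$$
which proves the second claim. ∎

Next, consider an edit. For $u\le v$ in $\Lambda$, define
$$
a=(\theta^\circ,Zu,Zv),\qquad B=\ln\frac vu,\qquad h=\ln\frac{v}{\operatorname{clip}(\rho,u,v)}\in[0,B],
$$
$$
\Psi_j=\ln\frac{1+Km_j}{1+Km_{j+D^\circ}(\sigma a)},\qquad0\le j<|\sigma| .
$$

**Lemma A.4.** *We have $\Psi_j\ge-B$ for every $j$, and*
$$
P^\circ h-\ln Fe^h-\tau B+\frac AK\sum_{j<|\sigma|}\Psi_j\le C\delta^2.\tag{9}
$$

*Proof.* By (1),
$$
g_{\sigma a}=\max\{f/\operatorname{clip}(\rho,u,v),\ p^\circ/K\}=\max\{fe^h/v,\ p^\circ/K\}.\tag{10}
$$
Hence $1/v\le Z_{\sigma a}\le1/u+1/K$ and $f_{\sigma a}\le\max(f,2p^\circ)$. The word $\sigma a$ is thus admissible. Let $s'$ be the edited stack.

*Likelihood.* Put $N=Fe^h+2/K\ge1$. By (10),
$$
Nf_{\sigma a}\ge\max\{fe^h,\ p^\circ/(2K)\}.
$$
The lower words are unchanged, so $Nf_{s'}\ge f_s$ everywhere. At a good index, (8) and $h\le1$ give the stronger bound $(1+C/K)Nf_{s'}\ge e^hf_s$. Using (7), we obtain
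$$
\frac1K\sum_k\ln\frac{f_{s'}(w_k)}{f_s(w_k)}\ge P_Kh-\zeta B-\ln Fe^h-\frac CK\ge P^\circ h-\tau B-\ln Fe^h-\frac CK .
$$

*Prior.* Let $\sigma'$ be a suffix of $\sigma$. Then $\sigma'a$ is a suffix of $\sigma a$. Wherever $T_ag\ne T_ag_{\sigma'}$, we have $g\ne g_{\sigma'}$. At such a point, the larger of the two images exceeds $p^\circ/K$, so it is at most $\max(g,g_{\sigma'})/(Zu)$. Therefore
$$
\operatorname{dis}(g_{\sigma a},g_{\sigma'a})\le\operatorname{dis}(g,g_{\sigma'})/(Zu).
$$
Since $Z_{\sigma a}\ge1/v$, it follows that $m_{j+D^\circ}(\sigma a)\le e^Bm_j$. This inequality is trivial when $m_j=1$. Hence $\Psi_j\ge-B$.

By (6), the log prior increases by at least $A\sum_j\Psi_j-7K\delta^2$. Adding the likelihood bound and using stability proves (9). ∎

We use (9) to show that the top word has a short memory.

**Lemma A.5.** *For every $j<|\sigma|$, we have $(j+1)m_j\lesssim Kt^2/A$.*

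*Proof.* If $m_j<96t$, then $(j+1)m_j\le96t|\sigma|$, and Lemma A.3 applies.

Otherwise, put $r=24t/m_j\in[24\delta,1/4]$. Choose $u,v\in\Lambda$ such that $\ln v$ and $\ln(1/u)$ lie in $[r,2r]$. Then $B\le4r$.

The function $f/\operatorname{clip}(\rho,u,v)$ lies pointwise between $f$ and $p^\circ$. Its $L^1$ distance from $p^\circ$ is thus at most $2t_0$, and its normalization $\widetilde F$ satisfies $\|\widetilde F-P^\circ\|\le2t_0$. The density of $\widetilde F$ is $fe^h/Fe^h$, so Jensen's inequality gives
$$
\ln Fe^h=-\ln\widetilde Fe^{-h}\le\widetilde Fh\le P^\circ h+2t_0B.\tag{11}
$$

On $\{e^{-r}\le\rho\le e^r\}$, we have $g_{\sigma a}=p^\circ$. Outside this set,
$$
\max(g_{\sigma a},p^\circ)\le\max(f,p^\circ)\le\frac{|f-p^\circ|}{1-e^{-r}}\le\frac{2|f-p^\circ|}{r}.
$$
The one-letter suffix $a$ has $g_a=p^\circ$ and cost $D^\circ$. Since $Z_{\sigma a}\ge1/2$, we conclude that
$$
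m_i(\sigma a)\le8t/r=m_j/3\qquad\text{for all }i\ge D^\circ .
$$
For $i\le j$, we have $Km_i\ge Km_j\ge1$, and hence $\Psi_i\ge\ln(3/2)$. The remaining terms are at least $-B$. Now (9), (11) and Lemma A.3 give
$$
\frac{A(j+1)}K\ln\frac32\le C\delta^2+\Big(\tau+2t_0+\frac{A|\sigma|}K\Big)B\lesssim\delta^2+tr\lesssim\frac{t^2}{m_j}.\qquad∎
$$

A short memory prevents overfitting.

**Lemma A.6.** *We have $\omega\lesssim\delta+\gamma t$.*

*Proof.* Choose $g_j\in\mathcal G_j$ with $\operatorname{dis}(g,g_j)\le Zm_j$. Take $g_j=0$ when $m_j=1$, and $g_j=g$ when $j\ge|\sigma|$.

Fix $\ell\in\Lambda$ and write $\chi=\chi_{Z\ell}$. Wherever $\chi(g_j)\ne\chi(g)$, we have $g_j\ne g$ and $\max(g_j,g)>Z\ell p^\circ$. This set has $P^\circ$-probability at most $m_j/\ell\le2m_j$. Consequently, $\chi(g_{2j})-\chi(g_j)$ is supported on a set of probability at most $4m_j$.

Since $\chi(0)=0$, we can telescope over $j\in\{j_0,2j_0,4j_0,\dots\}$:
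$$
\chi(g)=\big(\chi(g_{j_0})-\chi(0)\big)+\sum_{j<|\sigma|}\big(\chi(g_{2j})-\chi(g_j)\big).
$$
The sum has $O(L)$ terms, because $|\sigma|\le4K^2$. Lemmas A.2(d), A.5 and A.3 yield
$$
(P_K-P^\circ)\chi(g)\lesssim\delta+\sum_{j<|\sigma|}\Big(\sqrt{\frac{jm_j}K}+\frac jK\Big)\lesssim\delta+\frac{Lt}{\sqrt A}+\frac{|\sigma|}K\lesssim\delta+\gamma t.\qquad∎
$$

### A.4 Proof of Theorem 2.1

Lemmas A.3 and A.6 give
$$
\tau\le\varepsilon+\Delta+C(\delta+\gamma t).\tag{12}
$$
We make one more edit. Let $v$ be the smallest element of $\Lambda$ that is at least 1. Let $u=ve^{-r}$, where $r\in[\delta,2\delta]$ is a multiple of $1/K$. Then $u\in\Lambda$, $B=r$, and
$$
h=\int_0^r\mathbf 1\{\rho<ve^{-z}\}\,dz .
$$
Each level $\ell=ve^{-z}$ in this integral satisfies $|\ell-1|\le r$. The sets $\{\rho<\ell\}$ and $\{\rho<1\}$ therefore differ only where $|f-p^\circ|\le rp^\circ$. Since $(P^\circ-F)(\rho<1)=t_0$, we get $(P^\circ-F)h\ge r(t_0-r)$.

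Hoeffding's lemma gives $\ln Fe^h\le Fh+r^2/8$. Substituting into (9), and using $\Psi_j\ge-r$ and Lemma A.3, we obtain
$$
r\,(t_0-2r-\tau-C\gamma t)\le C\delta^2 .
$$
Together with (12), this gives
$$
t_0\le\varepsilon+\Delta+C(\delta+\gamma t).\tag{13}
$$
Adding (12) and (13) shows that $t\le2(\varepsilon+\Delta)+C(\delta+\gamma t)$. If $\gamma$ is below a universal constant, it follows that $t\lesssim\varepsilon+\Delta+\delta$. Substitute this into (13) and use $\|F_s-F\|\le c$:
$$
\|F_s-P^\circ\|\le(1+C\gamma)(\varepsilon+\Delta)+C\delta .
$$

On the event of Lemma A.2, this holds for every attack and every stable stack. Finally,
$$
\sum_\theta4e^{-K\delta_\theta^2}\le4e^{-x}\sum_\theta e^{-D_\theta}\le e^{-x}.
$$
Union bounds over $\theta^\circ$ in Lemmas A.1 and A.2 complete the proof. ∎

### A.5 Proof of Proposition 3.2

Let $V=\sum_s\Pi(s)\prod_kf_s(w_k)$. The marginal likelihood under $\widetilde\Pi$ is at least $e^{-D}V$.

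(i) The claim is trivial if $D>K$. Otherwise, every one-letter word $(\theta,1,1)$ is admissible. Let $s_\theta$ be the stack consisting of this word, so that $f_{s_\theta}=(1-c)p_\theta+c$. Put $H=7\gamma^{-3}L^4D$. By (5) and the calculation in (6), $\Pi(s_\theta)\ge e^{-H}$. Therefore
$$
\pi(\theta)\prod_kp_\theta(w_k)\le2e^H\,\Pi(s_\theta)\prod_kf_{s_\theta}(w_k).
$$
Apply Theorem 2.1 with $x'=x+H+D+2$. This changes the sampling term, written with $D$, by at most a constant factor. If $F_{s_\theta}$ satisfies (4), then so does $P_\theta$, up to an additional $c$. The laws that violate the resulting bound thus have posterior mass at most $(2e^{H+D}+1)e^{-x'}\le e^{-x}$ under $\widetilde\Pi$.

(ii) Let the data be i.i.d. from $P_\theta$. Since $V$ is a probability density in $w$, the ratio $V/\prod_kp_\theta(w_k)$ has expectation at most one. It is therefore at most $K$ with probability at least $1-1/K$. On this event, the posterior mass of the component $\Pi$ is at most
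$$
\frac{e^{-D}K}{(1-e^{-D})\,\pi(\theta)}\le2K^{-3}\le\frac1K .
$$
Conditionally on the other component, the posterior is exactly the standard one. ∎
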